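# Tetrad Constraints with Nonlinear Latents and Generic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva and Scheines gave a tetrad rule, CS3, for deciding that two indicators have no common latent parent. They showed that it can fail when the latents are nonlinearly related, and left open whether such failures are exceptional. We settle this question for linear measurement with generic parameters, when the latents are fixed functions of finitely many independent noises with generic distributions. For real analytic functions, CS3 is sound. For continuous or smooth functions it can fail at every generic noise distribution, but one extra sign test makes it sound. If thresholds are allowed, it fails even with that test. Both boundaries have exact algebraic descriptions. We also prove a tetrad representation theorem for analytic functions: a tetrad constraint holds for all distributions of the independent noises if and only if there is a choke point with possibly random slopes.

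**Keywords:** causal discovery, latent variable models, tetrad constraints, nonlinear structural equations, faithfulness

## 1 Introduction

A researcher can design a questionnaire so that its items respond roughly linearly to the traits they measure. She has no such control over how the traits act on one another. The effect of workload on anxiety may be scaled by social support, or switched off by it. It is therefore important to know which inferences about measurement survive nonlinearity among the latents.

Silva and Scheines (2004) studied this question for three rules based on tetrad constraints. Their third rule, CS3, is sound for linear models, but their Lemma 6 gives a latent covariance matrix at which it errs. This is the basis of their Theorem 2, which says that assuming linearity buys extra discriminative power.

That matrix is obtained by solving the constraints numerically, so it might be a coincidence of the kind that faithfulness assumptions exclude. It might also be forced by the form of some nonlinear mechanism. In their Section 4.1 the authors note that they have no way to tell whether the set of bad latent distributions is small.

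We make the question precise by fixing the mechanisms and letting the distributions of their independent noises vary. This requires no parameterization of the mechanisms. Let CS3⁺ be CS3 with one extra sign test. At generic noise distributions and generic measurement parameters, the answer is as follows.

| Latent mechanisms | CS3 | CS3⁺ |
|---|---|---|
| real analytic | sound | sound |
| continuous, or infinitely differentiable | unsound | sound |
| thresholds allowed | unsound | unsound |

In each unsound case a single model makes the rule err at *every* generic noise distribution.

The remaining sections are:

- **Section 2: Related work** reviews what is known about tetrads without linearity;
- **Section 3: Problem statement and assumptions** defines the models and generic soundness;
- **Section 4: The limits of CS3** gives the exact boundaries and the counterexamples;
- **Section 5: Choke points for nonlinear models** gives the representation theorem and its consequence for other rules;
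- **Section 6: Discussion and future work** lists what remains open.

The longer proofs are in the Appendix.

## 2 Related work

For linear models, the Tetrad Representation Theorem identifies entailed tetrads with choke points (Shafer et al., 1993; Spirtes et al., 2000). Sullivant et al. (2010) extend it to all ranks, and Silva et al. (2006) use it to learn linear latent variable models. Sullivant (2008) proves it by factoring covariances as polynomials in the model parameters. We borrow that strategy, but our variables are the probabilities of the noise values.

For nonlinear latents, Silva and Scheines (2004, 2005) require a rule to work for every latent distribution. The result closest to our Theorem 2 is due to Spirtes (2013), who shows that rank constraints persist if the model is linear and acyclic below the choke sets. For a given nonlinear system this is a sufficient condition. Theorem 2 gives a necessary and sufficient one for tetrads of analytic systems. Li et al. (2026) take a different route and replace covariances by cross-Hessians.

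Several of our tools are standard. Interpolating by mixtures to show that faithfulness is typical is used by Boeken et al. (2024). The expansion behind Theorem 3 goes back to Hoeffding (1948). Our first counterexample uses the familiar product form of the covariances of mutually exclusive events.

## 3 Problem statement and assumptions

### 3.1 Models

**Definition 1 (Mechanism class)** *A mechanism class $\mathcal A$ is a set of real Borel functions, each of finitely many real arguments. It contains the constants and the coordinate functions. It is closed under sums, products, one-to-one renaming of arguments, and fixing an argument at a constant.*

The class has *zero divisors* if $pq=0$ for some nonzero $p,q\in\mathcal A$. A *switch* is a nonconstant function $j$ with values in $\{0,1\}$. Since $j(1-j)=0$, a class with a switch has zero divisors.

The polynomials and the real analytic functions have no zero divisors. The continuous functions and the $C^\infty$ functions have zero divisors but no switch.

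We write $S(f)$ for the set of arguments on which $f$ depends. Two functions *share no noise* if these sets are disjoint.

**Definition 2 (Model over $\mathcal A$)** *A model over $\mathcal A$ has finitely many latent and observed variables, such that:*

1. *each latent is a fixed nonconstant function in $\mathcal A$ of independent noises $\epsilon_1,\dots,\epsilon_m$, and no latent is an affine function of another;*
2. *each observed variable has a latent parent, and is a linear function of its parents plus its own independent error;*
3. *edges among observed variables are allowed, but form no cycle.*

The linear coefficients and the positive error variances form the parameter $\Theta$. Items 2 and 3 are the measurement assumptions of Silva and Scheines. Item 1 describes the latents in reduced form. For example, any acyclic system of analytic equations gives analytic functions of the noises.

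### 3.2 Generic laws

A *law* is a product distribution of the noises under which the functions considered are square integrable. A *constraint* is an equation $\sigma_{AB}=0$ or $\sigma_{AB}\sigma_{CD}=\sigma_{AD}\sigma_{CB}$ among observed variables. Repeated variables are allowed, so vanishing first-order partial correlations are included. A constraint is an *identity* if it holds for all laws and all $\Theta$.

**Definition 3 (Generic law)** *A law $P$ is generic for a model if the latents have positive variances, no two are perfectly correlated, and every constraint that holds at $P$ for all $\Theta$ is an identity.*

At a generic law and almost every $\Theta$, the constraints that hold are exactly the identities. The next result justifies the word "generic".

**Proposition 1** *Fix a model over any mechanism class.*

*(a) The covariance matrix of finitely many functions under any law is also attained by a finitely supported law.*

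*(b) There is a finitely supported law $Q$ with the following property. For any law $P$, if the products of the mixtures $(1-\eta)P_s+\eta Q_s$ are laws, then they are generic for all but finitely many $\eta\in[0,1]$.*

*(c) Suppose the latents are continuous functions of at most polynomial growth, and each noise is a mixture of four Gaussians. Then Lebesgue almost every choice of the mixture parameters gives a generic law.*

**Definition 4 (Generic soundness)** *A rule is generically sound over $\mathcal A$ if, for every model over $\mathcal A$ and every generic law, the set of $\Theta$ at which the rule reaches a false conclusion has measure zero.*

## 4 The limits of CS3

Call four variables *full* if all three tetrad constraints hold among them. Rule CS3 concerns six distinct observed variables $X_1,X_2,X_3,Y_1,Y_2,Y_3$. Its premises are:

1. no two of the six are uncorrelated, marginally or given any one other observed variable;
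2. the sets $\{X_1,Y_1,Y_2,Y_3\}$, $\{X_1,X_2,X_3,Y_2\}$ and $\{X_1,X_2,X_3,Y_3\}$ are full;
3. $\sigma_{X_1X_2}\sigma_{Y_2Y_3}\ne\sigma_{X_1Y_2}\sigma_{X_2Y_3}$.

It concludes that $X_1$ and $Y_1$ have no common latent parent. Rule CS3⁺ has the additional premise
$$\sigma_{X_1X_2}\sigma_{X_1X_3}\sigma_{X_2X_3}>0 .$$

**Theorem 1** *Let $\mathcal A$ be a mechanism class.*

*(a) CS3 is generically sound over $\mathcal A$ if and only if $\mathcal A$ has no zero divisors.*

*(b) CS3⁺ is generically sound over $\mathcal A$ if and only if $\mathcal A$ has no switch.*

*In each unsound case there is a model with six observed variables for which the rule errs at every generic law and almost every $\Theta$.*

### 4.1 Counterexamples

Both examples have a latent $L$, equal to a single noise, and four further latents
$$L_x=h_xL+\epsilon_x,\qquad x\in\{a,b,c,d\}.$$
The gates $h_x$ are functions of noises other than $L$ and the $\epsilon_x$. The observed variables $X_1$ and $Y_1$ both measure $L$, so the conclusion of CS3 is false. The variables $X_2,X_3,Y_2,Y_3$ measure $L_a,L_b,L_c,L_d$ respectively.

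We call $ab,ac,ad,bc,bd$ *the five pairs*. Put $\kappa_x=Eh_x$, $\mu=EL$ and $V=\operatorname{Var}L$. Suppose that $h_c$ and $h_d$ are independent, and that $E[h_xh_y]=z\kappa_x\kappa_y$ with the same $z$ for the five pairs. Then
$$\sigma_{LL_x}=V\kappa_x,\qquad \sigma_{L_cL_d}=V\kappa_c\kappa_d,\qquad \sigma_{L_xL_y}=\tau V\kappa_x\kappa_y\ \text{ for the five pairs},$$
where $\tau V=V+(z-1)(V+\mu^2)$.

Up to a common factor of loadings, the three tetrad products in the first set of premise 2 all equal $V^2\kappa_c\kappa_d$. In the other two sets they equal $\tau V^2\kappa_a\kappa_b\kappa_c$ and $\tau V^2\kappa_a\kappa_b\kappa_d$. So premise 2 holds.

Now suppose that $V$ and all $\kappa_x$ are nonzero and that $\tau\notin\{0,1\}$. The two sides of premise 3 then differ by the factor $\tau$. Premise 1 holds for almost every $\Theta$, because $\sigma_{AB}\sigma_{CC}-\sigma_{AC}\sigma_{BC}$ has slope $\sigma_{AB}\neq0$ in the error variance of $C$. The product tested by CS3⁺ has the sign of $\tau$.

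**Example 1 (Exclusive gates).** Let $pq=0$ with $p,q\neq0$, and let $U_1,U_2,U_3$ be disjoint groups of noises. Set
$$h_c=p(U_1),\quad h_d=p(U_2),\quad h_a=q(U_1)q(U_2)p(U_3),\quad h_b=q(U_1)q(U_2)q(U_3).$$
The five products $h_xh_y$ vanish, so $z=0$ and $\tau=-\mu^2/V$.

On a large enough finite support, $\mu$, $V$ and the $\kappa_x$ are nonzero polynomials in the probabilities, so some law makes them all nonzero. Hence, using Proposition 1(a), the equations in premise 2 are identities, and those denied in premises 1 and 3 are not. CS3 therefore errs at every generic law.

For instance, take $p(t)=\max(t,0)$ and $q(t)=p(-t)$. Then CS3 errs for all nondegenerate noises of finite variance such that $EL\ne0$ and each $U_i$ takes both signs. Taking $p(t)=e^{-1/t}$ for $t>0$, and $0$ otherwise, gives a $C^\infty$ example.

**Example 2 (An OR gate).** Let $j$ be a switch. Set
$$h_c=j(U_1),\qquad h_d=j(U_2),\qquad h_a=h_b=h_c+h_d-h_ch_d .$$
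Then $h_ah_b=h_a$, $h_ah_c=h_c$ and $h_ah_d=h_d$. So $z=1/\kappa_a\ge1$ whenever $\kappa_a\neq0$, and all gates vanish otherwise. If $V>0$ and both switches take both values with positive probability, then $\tau>1$. As before, CS3⁺ errs at every generic law. With positive loadings, all the observed correlations are positive.

These examples prove the "only if" parts and the last sentence of Theorem 1.

### 4.2 Soundness

The "if" parts rest on the following lemma. Its proof shows that, without switches, any failure must involve exclusive gates like those of Example 1.

**Lemma 1** *Let $\mathcal A$ have no switch, let $L,a,b,c,d\in\mathcal A$, and write $V=\sigma_{LL}$. Suppose that for every finitely supported law*
$$V\sigma_{cd}=\sigma_{Lc}\sigma_{Ld},\qquad \sigma_{Lx}\sigma_{ab}=\sigma_{La}\sigma_{bx}=\sigma_{Lb}\sigma_{ax}\quad(x=c,d).\tag{1}$$
*Put $\tau=V\sigma_{ab}/(\sigma_{La}\sigma_{Lb})$. Let $P$ be a finitely supported law at which $V$ and all ten covariances are nonzero and $\tau\ne1$. Then $\mathcal A$ has zero divisors, and $\tau<0$ at $P$.*

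## 5 Choke points for nonlinear models

Without zero divisors we can describe every tetrad constraint that does not depend on the noise distributions.

**Definition 5 (Random-slope choke point)** *A function $F$ is a random-slope choke point for $(f_1,f_2)$ against $(g_1,g_2)$ if*
$$f_1=h_1F+r_1,\qquad f_2=h_2F+r_2,$$
*where $h_1,h_2$ share no noise with $F,g_1,g_2$, and $r_1,r_2$ share no noise with $g_1,g_2$.*

**Theorem 2** *Let $\mathcal A$ have no zero divisors, and let $f_1,f_2,g_1,g_2\in\mathcal A$. Then $\sigma_{f_1g_1}\sigma_{f_2g_2}=\sigma_{f_1g_2}\sigma_{f_2g_1}$ holds for every law if and only if one of the pairs $(f_1,f_2)$, $(g_1,g_2)$ has a random-slope choke point against the other.*

The function $F$ need not be a node of a given graph. Constant slopes would not suffice, as $f_i=y_ix$ and $g_j=z_jx$ show for independent noises $x,y_i,z_j$.

**Theorem 3** *Let $\mathcal A$ have no zero divisors, and take a model over $\mathcal A$ with a generic law. There is a model with the same measurement model, whose latents are linear functions of independent noises, and which has the same latent covariance matrix at a generic law.*

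*Consequently, a rule that infers features of the measurement model from observed covariances is generically sound over $\mathcal A$ if and only if it is generically sound for linear latents.*

The linear latents here have fixed coefficients and generic noise variances. This family is wider than the faithful linear models, for which CS3 was already known to be sound. That is why Theorem 1(a) needs its own proof.

Theorems 2 and 3 fail in every class with zero divisors. The proof of Theorem 3 uses only the conclusion of Theorem 2, and Theorem 3 would turn Example 1 into a linear counterexample. This would contradict Theorem 1(a) for polynomials.

## 6 Discussion and future work

Under generic noise, CS3 needs much less than linearity. It needs only that two nonzero mechanisms cannot exclude each other. Rectifiers and thresholds allow such exclusion, and then no genericity assumption on the noise can save the rule. Several questions remain:

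- **Gaussian noise.** All Gaussian laws can be non-generic for a model. By Gaussian integration by parts, $((x+y)^2,(x+y)^3)$ and $(x,y)$ satisfy a tetrad constraint for all independent Gaussian $x,y$, although they have no random-slope choke point. We do not know whether CS3 is sound for analytic mechanisms when only Gaussian means and variances are generic.
- **Higher ranks.** The covariance matrix of $(xy^2,xy^3,xy^4)$ with $(x^2y,x^3y,x^4y)$ has rank at most two for every law, since the matrix of product moments has rank at most one. Yet every nonzero linear combination on either side depends on both noises. A higher-rank version of Theorem 2 would have to cover this.
- **Finite samples.** Our results concern population constraints. They do not bound how nearly a non-identity can hold.

## Appendix

## A Proofs

### A.1 Covariances as polynomials

A *grid* is a product of finite sets of values, one set for each noise. A law on a grid is described by one *block* of variables per noise, namely the probabilities of all its values but one. Expectations and covariances are real polynomials in these variables, and we use unique factorization freely. A *vertex* is a point mass.

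A polynomial is *multi-affine* if it has degree at most one in each block. The map $f\mapsto Ef$ is a bijection from functions on the grid to multi-affine polynomials, and its inverse is evaluation at vertices. The polynomial $Ef$ involves block $s$ exactly when $f$ depends on $s$ on the grid. We write $\partial_s$ for the part of degree exactly one in block $s$.

We often use the following observation. If two polynomials have no common block and their product vanishes at all vertices, then one of them vanishes at all vertices.

**Lemma 2** *Let $f,g$ be functions on a grid, and let $I=S(f)\cap S(g)$, computed on the grid.*

*(a) $\sigma_{fg}$ vanishes at all vertices. In each block $s\in I$ it has degree two, with top part $-\partial_sEf\,\partial_sEg$. In other blocks it has degree at most one. It is zero if and only if $I=\emptyset$.*

*(b) Suppose $I\neq\emptyset$. Suppose that for each $s\in I$ there are three grid points, differing only in coordinate $s$, at which $f$ takes three distinct values and so does $g$. Then $\sigma_{fg}=\pi q$, where $\pi$ is irreducible and has degree two in each block of $I$, and $q$ is multi-affine and free of $I$.*

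**Proof:** Part (a) follows from $\sigma_{fg}=E[fg]-Ef\,Eg$ and independence.

For (b), take $s\in I$ and put probabilities $p_1,p_2,p_3$ on its three points. The covariance becomes
$$\sum_{i<j}p_ip_j(f_i-f_j)(g_i-g_j).$$
This ternary form has nonzero determinant, so it is not a product of two linear forms. Hence only one irreducible factor of $\sigma_{fg}$, counted with multiplicity, involves $s$. By (a), the irreducible factors therefore have pairwise disjoint sets of blocks.

One of these factors, $\pi$, must vanish at all vertices. If $\pi$ were free of some $s\in I$, the displayed form would be zero. So $\pi$ contains every block of $I$. □

**Lemma 3** *Fix a monomial order. If the product of two nonzero multi-affine polynomials vanishes at all vertices, then their leading monomials have a common block.*

**Proof:** Otherwise the leading monomial of the product is multi-affine. At vertices, distinct variables $p,p'$ of one block satisfy $p^2=p$ and $pp'=0$. These reductions only lower or delete the other monomials. They yield a nonzero multi-affine polynomial that vanishes at all vertices, which is impossible. □

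### A.2 Proof of Proposition 1

(a) The mean of an integrable vector-valued function is a finite convex combination of its values on any given set of full measure (Richter, 1957). Apply this to the conditional first and second moments given $\epsilon_1$, on the set where they are finite. This replaces the distribution of $\epsilon_1$ by a finitely supported one and preserves the moments. Repeat for each noise.

(b) Regard each non-identity constraint as a polynomial in $\Theta$, and choose one coefficient that is nonzero at some law. Add to this finite list the principal minors of orders one and two of the latent covariance matrix. A law at which all listed quantities are nonzero is generic.

By (a) and Definition 2, they are all nonzero polynomials on a common grid, so they are all nonzero at some $Q$. Along the mixtures, each is a polynomial in $\eta$ that is nonzero at $\eta=1$.

(c) Each listed quantity has degree at most two in the covariances. On the grid it can thus be written as a form of degree four in the probabilities of each noise. Any one monomial uses at most four values of each noise. So the quantity is nonzero at a law with at most four atoms per noise.

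The quantity is real analytic in the mixture parameters, and it approaches this nonzero value as the components shrink to those atoms. Its zero set therefore has measure zero. □

### A.3 Proof of Lemma 1

**Step 1: the grid.** Let $S=S(L)$. Fix values $v_0,v_1$ of the noises in $S$ with $L(v_0)\ne L(v_1)$. For $x\in\{a,b,c,d\}$ define
$$h_x=\frac{x(v_1,\cdot)-x(v_0,\cdot)}{L(v_1)-L(v_0)}\in\mathcal A .$$
Since there is no switch, a member of $\mathcal A$ that varies on a coordinate line takes at least three values on it. Choose a grid containing:

- the support of $P$, and the values $v_0,v_1$;
- for $f=L$ and $f=h_a$, and each $s\in S(f)$, three points differing only in coordinate $s$ at which $f$ has distinct values;
- a point where $h_ah_b\ne0$, if there is one.

From now on we work on this grid. By Lemma 2(b), $V$ is irreducible and has degree two in each block of $S$. By (1),
$$V\sigma_{xy}=\tau\,\sigma_{Lx}\sigma_{Ly}\quad\text{for the five pairs},\tag{2}$$
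and the rational function $\tau$ is not identically $1$.

**Step 2: all four functions are affine in $L$.** Suppose $\sigma_{Lx}=\kappa_xV$ for a polynomial $\kappa_x$. By degrees, $\kappa_x$ is free of $S$. Put the blocks outside $S$ at any vertex. Then $x-\kappa_xL$ has identically zero covariance with $L$, so it is constant by Lemma 2(a). Hence
$$x=h_xL+r_x,\qquad \kappa_x=Eh_x\neq0,\tag{3}$$
with $h_x$ and $r_x$ free of $S$.

By (1), $V$ divides $\sigma_{Lc}\sigma_{Ld}$. By symmetry, assume it divides $\sigma_{Lc}$. The law of total covariance gives
$$\sigma_{ac}=\kappa_c\sigma_{La}+E[\operatorname{Cov}(a,c\mid\epsilon_S)],$$
and the last term has degree at most one in each block of $S$.

If $V$ divided $\sigma_{ac}$, that term would vanish whenever the blocks of $S$ are at a vertex, and hence identically. Then (2) would give $\tau=1$. So $V$ does not divide $\sigma_{ac}$, and likewise it does not divide $\sigma_{bc}$. But (1) gives
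$$\sigma_{La}\sigma_{bc}=\sigma_{Lb}\sigma_{ac}=\sigma_{Lc}\sigma_{ab},\qquad \sigma_{Ld}\sigma_{ac}=\sigma_{Lc}\sigma_{ad}.$$
Thus $V$ divides $\sigma_{La},\sigma_{Lb},\sigma_{Ld}$, and (3) holds for all four functions.

**Step 3: removing $L$.** For an indeterminate $\ell$, put $x_\ell=\ell h_x+r_x$ and $\gamma_{xy}(\ell)=\operatorname{Cov}(x_\ell,y_\ell)$. Lemma 2(a) holds for these functions, with coefficients in $\mathbb R[\ell]$. We have
$$\sigma_{xy}=V\kappa_x\kappa_y+E\gamma_{xy}(L).$$
By (1) and (2), $E\gamma_{cd}(L)=0$, and $E\gamma_{xy}(L)/(\kappa_x\kappa_y)=(\tau-1)V$ for the five pairs.

Put the blocks of $S$ at three vertices with distinct values of $L$. As the $\gamma_{xy}$ have degree at most two in $\ell$, we obtain
$$\gamma_{cd}=0,\qquad \gamma_{xy}=\zeta\kappa_x\kappa_y\ \text{ for the five pairs},\qquad \tau V=V+E\zeta(L).\tag{4}$$
Here $\zeta\ne0$ is a polynomial in $\ell$ whose coefficients are rational in the blocks outside $S$.

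Since $\gamma_{cd}=0$, the functions $c_\ell$ and $d_\ell$ share no noise. So $\kappa_c$ and $\kappa_d$ are coprime, and
$$\zeta\kappa_a=\gamma_{ac}/\kappa_c=\gamma_{ad}/\kappa_d$$
is a polynomial. It is multi-affine, because each noise is absent from $c_\ell$ or from $d_\ell$. The same holds for $\zeta\kappa_b$.

Write $\zeta=N/D$ in lowest terms. Then $\kappa_a=e_aD$ and $\kappa_b=e_bD$ for polynomials $e_a,e_b$. The products of $e_a$ and $e_b$ with $D$ and with $N$ are multi-affine, so *$e_a$ and $e_b$ have no block in common with $N$ or $D$*. Moreover
$$\gamma_{ab}=e_ae_bND,\qquad \gamma_{ac}=e_aN\kappa_c,\qquad \gamma_{bc}=e_bN\kappa_c.\tag{5}$$

**Step 4: $e_ae_b$ vanishes at all vertices.** Suppose not. By (5), $ND$ then vanishes at all vertices. Since $N$ is nonzero and multi-affine, $D$ is not constant.

Use bars for the functions given by vertex values, so that $h_a=\bar e_a\bar D$ and $h_b=\bar e_b\bar D$. The coefficient of $\ell^2$ in $\gamma_{ab}$ is $E[h_ah_b]-\kappa_a\kappa_b$. By (5), $D$ therefore divides
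$$E[h_ah_b]=E[\bar e_a\bar e_b]\,E[\bar D^2].$$
The first factor is nonzero and has no block of $D$. So $D$ divides $E[\bar D^2]$, which is multi-affine and involves only blocks of $D$. Hence $\bar D^2$ is a constant multiple of $\bar D$, and $\bar D$ takes at most two values.

Let $s$ be a block of $D$. Then $h_a$ depends on $s$, but takes at most two values on every grid line in direction $s$. This contradicts Step 1.

It follows that $h_ah_b=0$ on the grid, and so everywhere, by Step 1. Both factors are nonzero. **Thus $\mathcal A$ has zero divisors.**

**Step 5: factoring $\zeta$.** If a block $u$ occurs in $\kappa_x$, put $\lambda_x^u=\partial_uEr_x/\partial_u\kappa_x$. Let $\zeta^u$ be the ratio of the top-degree parts of $N$ and $D$ in block $u$. If $x,y\in\{a,b,c\}$ are distinct and $u$ occurs in both $\kappa_x$ and $\kappa_y$, then Lemma 2(a) and (4) give
$$\zeta^u=-(\ell+\lambda_x^u)(\ell+\lambda_y^u).\tag{6}$$
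By Step 4, $e_a$ and $e_b$ have a common block. It does not occur in $\zeta$, so (6) gives
$$\zeta=-(\ell+\alpha_1)(\ell+\alpha_2)$$
for rational functions $\alpha_1,\alpha_2$. We will show that $\alpha_1=\alpha_2$. Assume the contrary through Step 7.

Write $\alpha_i=n_i/k_i$ in lowest terms, and put $M_i=k_i\ell+n_i$. The $M_i$ are irreducible, so we may take $N=-M_1M_2$ and $D=k_1k_2$. As $N$ is multi-affine, $M_1$ and $M_2$ have no common block.

**Step 6: $e_a\kappa_c$ and $e_b\kappa_c$ vanish at all vertices.** If $N$ and $\kappa_c$ have no common block, this follows from (5).

Otherwise let $u$ be a common block, say a block of $M_1$. By (5), $\gamma_{ac}$ and $\gamma_{bc}$ have degree two in $u$, so $a_\ell$ and $b_\ell$ both depend on $u$. Then $\gamma_{ab}$ has degree two in $u$, and so $u$ occurs in $D$. Hence $u$ occurs in $k_1$, $\kappa_a$ and $\kappa_b$.

Equation (6) now applies to all three pairs, which forces $\lambda_a^u=\lambda_b^u=\lambda_c^u$. So $\zeta^u$ has a double root, that is,
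$$\alpha_2=\partial_un_1/\partial_uk_1 .$$
The two sides have no common block, so $\alpha_2$ is a constant and $M_2$ has no blocks.

Every common block $u$ of $N$ and $\kappa_c$ thus lies in $M_1$, and the last equation holds for each of them. It says that the nonzero multi-affine polynomial $w=n_1-\alpha_2k_1$ is free of $u$. So $w$ has no block in common with $e_a\kappa_c$ or $e_b\kappa_c$.

At every vertex, (5) gives $e_aM_1\kappa_c=e_bM_1\kappa_c=0$ as polynomials in $\ell$. Setting $\ell=-\alpha_2$ turns $M_1$ into $w$, and the claim follows.

**Step 7: an odd cycle.** Apply Lemma 3 to the pairs $(e_a,e_b)$, $(e_a,\kappa_c)$ and $(e_b,\kappa_c)$. This gives blocks $u_{ab},u_{ac},u_{bc}$, not necessarily distinct, such that $u_{xy}$ occurs in the leading monomials of both $\kappa_x$ and $\kappa_y$. Each is a block of $e_a$ or $e_b$, so none occurs in $\zeta$, $\alpha_1$ or $\alpha_2$. By (6),
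$$\{\lambda_x^u,\lambda_y^u\}=\{\alpha_1,\alpha_2\}\qquad\text{for }u=u_{xy}.$$

Each $x\in\{a,b,c\}$ thus receives two labels $\lambda_x^u,\lambda_x^v\in\{\alpha_1,\alpha_2\}$, one from each pair containing it. They are equal. This is clear if $u=v$. Otherwise
$$\lambda_x^u\,\partial_u\partial_v\kappa_x=\partial_u\partial_vEr_x=\lambda_x^v\,\partial_u\partial_v\kappa_x,$$
and $\partial_u\partial_v\kappa_x\neq0$ because the leading monomial of $\kappa_x$ contains both blocks.

We have colored a triangle with two colors so that each edge has both colors. This is impossible, so $\alpha_1=\alpha_2$.

**Step 8: the sign.** By (4),
$$\tau V=V-E(L+\alpha_1)^2=-(EL+\alpha_1)^2 .$$
So $\tau\le0$ on a dense set of laws on the grid. At $P$, the function $\tau$ is continuous and nonzero. Hence $\tau<0$ at $P$. □

### A.4 Proof of Theorem 1

Only the "if" parts remain. We use Lemma 1 of Silva and Scheines (2004):

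> Fix a latent distribution with finite positive variances and no perfect correlations. For almost every $\Theta$ the following holds. If four observed variables are full, and no two of them are uncorrelated marginally or given any one other observed variable, then none of the four is an ancestor of another.

Let $P$ be generic. By Proposition 1(a) we may take it finitely supported. Suppose that $X_1$ and $Y_1$ have a common latent parent $L$, and that the premises of the rule hold on a set of $\Theta$ of positive measure. The equations in premise 2 are polynomial in $\Theta$, so they hold for all $\Theta$ and are identities. By the quoted lemma, there are no ancestor relations within any of the three full sets.

Let $\theta,\theta'$ be the coefficients of $L\to X_1$ and $L\to Y_1$. Within each full set, only $X_1$ depends on $\theta$. Within the first set, only $Y_1$ depends on $\theta'$.

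Put $(a,b,c,d)=(X_2,X_3,Y_2,Y_3)$. Take the coefficient of $\theta\theta'$ in the identities of the first set, and the coefficient of $\theta$ in those of the other two. This gives (1) for all laws and all $\Theta$.

Fix a $\Theta$ at which the premises hold. Count the errors as further noises, with two-point distributions of the given variances. Then $L,a,b,c,d\in\mathcal A$. Since errors enter covariances only through their variances, (1) holds for all laws of the enlarged set of noises. By (1) and premise 1, all ten covariances are nonzero at $P$.

Both $\{X_1,a,b,c\}$ and $\{L,a,b,c\}$ are full, so
$$(\sigma_{X_1a},\sigma_{X_1b},\sigma_{X_1c})\quad\text{is a nonzero multiple of}\quad(\sigma_{La},\sigma_{Lb},\sigma_{Lc}).$$
Premise 3 becomes $\sigma_{La}\sigma_{cd}\ne\sigma_{Lc}\sigma_{ad}$, which by (1) says that $\tau\neq1$. The extra premise of CS3⁺ says that $\tau>0$.

A class without zero divisors has no switch. So Lemma 1 applies in both (a) and (b), and gives a contradiction in each. □

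### A.5 Proof of Theorem 2

If there is a choke point, then $\sigma_{f_ig_j}=Eh_i\cdot\sigma_{Fg_j}$ for finitely supported laws. The tetrad constraint follows for these laws, and for all laws by Proposition 1(a).

For the converse, let $B=S(g_1)\cup S(g_2)$. Let $r_i$ be $f_i$ with the arguments in $B$ set to zero, and put $\delta_i=f_i-r_i$. For a set $T$ of noises disjoint from $B$, arrange the values of $\delta_1,\delta_2$ in a matrix. Its rows are indexed by $i$ and the values of the noises in $T$, and its columns by the values of the other noises. If this matrix has rank at most one, then $\delta_i=h_iF$, where $h_i$ depends only on $T$ and $F$ is free of $T$. This is a choke point.

There are finitely many choices of $T$ and of the side. A failure of any one choice is witnessed on a finite grid. So it suffices to find a successful choice on every sufficiently large grid.

Take a grid that contains the origin and exhibits every dependence of the four functions. We can also make it satisfy the three-point condition of Lemma 2(b) for each pair $(f_i,g_j)$. Indeed, let $s$ be a shared argument, and replace it by three fresh arguments. The three pairwise differences of $f_i$ and the three of $g_j$ are nonzero members of $\mathcal A$. Their product is therefore nonzero somewhere.

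Write $\sigma_{ij}=\sigma_{f_ig_j}$. If some $\sigma_{ij}$ is zero, then so is a whole row or column. By Lemma 2(a), one function then shares no noise with the opposite pair, and $T=\emptyset$ works on its side.

Otherwise let $\pi_{ij}$ be the irreducible factors given by Lemma 2(b). They are the only irreducible factors that are not multi-affine. So unique factorization gives $\{\pi_{11},\pi_{22}\}=\{\pi_{12},\pi_{21}\}$ up to scalars. After exchanging the two pairs if necessary, $\pi_{1j}$ is proportional to $\pi_{2j}$ for $j=1,2$. In particular,
$$I_j:=S(f_1)\cap S(g_j)=S(f_2)\cap S(g_j).$$

Write $\sigma_{11}/\sigma_{21}=\sigma_{12}/\sigma_{22}=w_1/w_2$ in lowest terms. The factors $\pi_{ij}$ cancel, so $w_1$ and $w_2$ are free of $I_1\cup I_2$. For $u\in I_j$, compare the parts of degree two in block $u$ in $w_2\sigma_{1j}=w_1\sigma_{2j}$. This gives
$$w_2\,\partial_uEf_1=w_1\,\partial_uEf_2 .\tag{7}$$
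Hence $w_i$ divides $\partial_uEf_i\ne0$, so it involves only blocks of $S(f_i)$. The set $T$ of blocks of $w_1$ and $w_2$ is therefore disjoint from $B$.

By (7), the polynomial $w_2Ef_1-w_1Ef_2$ is free of $B$. Subtracting its value when the noises in $B$ are fixed at zero gives $w_2E\delta_1=w_1E\delta_2$. So $E\delta_i=w_iw$ for a polynomial $w$. Since $E\delta_i$ is multi-affine, $w$ is free of $T$. Evaluating at vertices gives the required matrix of rank one. □

### A.6 Proof of Theorem 3

Take the generic law $P$ finitely supported. For the construction, count each error as a noise that is uniform on $\pm1$. For each noise choose an orthonormal basis of functions that contains the constant $1$; for an error, take $1$ and the error itself. Let $\varphi$ range over the nonconstant products of these basis functions, with one factor per noise.

Introduce new independent noises $\xi_\varphi$, and for any function $f$ put
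$$f'=\sum_\varphi E[f\varphi]\,\xi_\varphi .$$
This map is linear and sends each error to a noise of its own. So it preserves the measurement equations and gives a model with linear latents. When all $\xi_\varphi$ have variance one, the latent covariances are unchanged.

To see that this law is generic, it suffices to show that every identity of the old model is an identity of the new one. Fix the measurement coefficients. If $\xi_\varphi$ occurs in $g'$, then $\varphi$ involves only noises in $S(g)$. So functions that share no noise are mapped to functions that share no noise. By Lemma 2(a), this handles vanishing covariances.

For a tetrad identity, take the choke point given by Theorem 2. Every $\varphi$ occurring in $g_1'$ or $g_2'$ satisfies $E[f_i\varphi]=Eh_i\cdot E[F\varphi]$. Hence
$$\sigma_{f_i'g_j'}=Eh_i\cdot\sigma_{F'g_j'}$$
whatever the variances of the $\xi_\varphi$, and the tetrad constraint holds.

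The last assertion of the theorem follows because every mechanism class contains the linear functions. □
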